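\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\R{{\mathbb R}}
\def\F{{\mathbb F}}
\def\V{{\mathcal V}}
\def\W{{\mathcal W}}
\def\Rel{{\mathcal R}}
\def\FW{{\mathfrak W}}
\def\T{{\mathfrak T}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\title{A necessary and sufficient hypothesis\\ for normality to exclude infimum gaps\\ in Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the controls of a problem with a final target are extended from a family $\V$ to a larger family $\W$, the infimum may drop. Palladino and Rampazzo proved that the criterion {\it `normality implies no gap'} holds if $\V$ is {\it abundant} in $\W$, while density is not enough. We determine exactly the families for which the criterion holds. We consider a system on $\R^n$ with a compact control set, of class $C^1$ in the state and measurable in time. We require the criterion for all closed targets, also in the presence of finitely many additional integral constraints. This requirement turns out to be equivalent to a {\it homological} form of abundance, strictly weaker than abundance, and it suffices to test it on affine targets. The proof rests on an alternative for end-point maps which needs no rank, convexity or analyticity assumption: locally, the set of feasible relaxed controls either is homologically negligible or contains a piece of a regular level set of finitely many integral constraints. It follows that a family satisfying the first-order criterion in the above sense also satisfies the criteria of any order that are based on a nonzero Brouwer degree.
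\end{abstract}

\section{Introduction}

An optimal control problem without solutions can often be given one by admitting more controls, for instance relaxed or impulsive ones. The enlarged problem is informative only if its minimum can be approached by processes of the original problem. Under a final constraint this may be false even when every new trajectory is a uniform limit of old ones, because the approximating trajectories may all miss the target. One then speaks of an {\it infimum gap}. Since the work of Warga \cite{W1,W2}, the main tool against gaps has been the following criterion.

\medskip
{\bf (N)} {\it There is no infimum gap at an extended process which is normal, that is, which satisfies the Maximum Principle with no nontrivial multiplier whose cost component vanishes.}
\medskip

The criterion has been established for convex relaxation \cite{W1,PV} and for impulsive extensions \cite{MRV,FM}. Palladino and Rampazzo \cite{PR} asked for the general hypothesis behind these results. Consider a system
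\[
(E)\qquad\qquad \frac{dy}{ds}(s)=f(s,y(s),w(s)),\quad s\in[0,S],\qquad y(0)=\bar y,
\]
let $\W$ be the set of measurable controls with values in a given set $\FW$, and let the original controls form an arbitrary subset $\V\subset\W$. Their question is then the following.

\medskip
{\bf Q.} {\it For which families $\V$ is {\bf (N)} true?}
\medskip

An example of Sussmann, reported in \cite{PR}, shows that density of $\V$ does not suffice. The main theorem of \cite{PR} states that {\it abundance} does. This notion, due to Warga \cite{W2} and used in the form given by Ka\'skosz \cite{K}, requires that finite-dimensional families of convexified trajectories be approximable by {\it continuous} families of original ones. Later work has weakened normality by means of Lie brackets, for impulsive extensions \cite{MPR1,MPR2,MPR3}. All these hypotheses on the extension are sufficient ones, and to our knowledge no converse has been proved.

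We answer {\bf Q} for $C^1$ systems on $\R^n$ with a compact control set. We regard {\bf (N)} as a property of the system and of $\V$, to be valid for all the problems one can pose on them. Thus we allow the target to involve, besides $y(S)$, finitely many integrals $\int_0^S\ell(s,y,w)\,ds$. The resulting systems are called the {\it augmentations} of $(E)$. Our main result (Theorem \ref{main}) is:

\medskip
{\bf (A)} {\it Criterion {\bf (N)} holds for all augmentations and all closed targets if and only if $\V$ is homologically abundant for all augmentations. This is already the case if {\bf (N)} holds for all augmentations and all affine targets.}
\medskip

Homological abundance (Definition \ref{hab}) replaces the continuous family of original end-points by a chain of degree one, which is only required to exist in each neighbourhood of these end-points. Some weakening of abundance is unavoidable. For $dy/ds=w\in\{-1,1\}$ on $[0,1]$, $y(0)=0$, consider the two families
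\[
\{w:\ y[w](1)\neq 1/2\},\qquad \{w:\ \textstyle\max_s y[w](s)\neq 1/2\}.
\]
Both are open and dense, and neither is abundant. The first violates {\bf (N)}, while the second satisfies it for every augmentation and every closed target (Appendix \ref{app}).

The difficult half of {\bf (A)} is necessity. Criterion {\bf (N)} says nothing about abnormal processes, whereas abundance concerns all of them. Nor can one move to a regular value of the end-point map, since even smooth end-point maps may have none \cite{LRT}. We prove instead the following alternative (Theorem \ref{alt}).

\medskip
{\bf (B)} {\it In any open set of relaxed controls, either the feasible controls can be removed without changing the homology of any open subset, or they contain a piece of the feasible set of a normal problem with finitely many integral constraints.}
\medskip

The corresponding statement is false for general smooth maps, even real-valued ones: a zero set may separate the space and contain no piece of a differentiable submanifold of finite codimension. What makes {\bf (B)} true is that a trajectory can be cut at any time, and that its two halves interact only through a point of $\R^n$. Suppose that the second alternative fails. We show that a homology class linking the feasible set splits uniquely into a part that varies the controls before the cutting time and a part that varies them after it. The splitting is locally constant in the cutting time, and this forces the class to vanish.

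The closest relatives of {\bf (B)} known to us are the theorems of Sussmann \cite{Su} and Grasse \cite{Gr}, which derive normal reachability from controllability for autonomous systems with free time. Here time is fixed and no controllability is assumed. Homologically negligible sets, and the bisection argument of Lemma \ref{van}, come from dimension theory; see \cite{DW,BCK}. Definition \ref{hab} is akin to the spanning property of \cite{SST}.

Section \ref{top} contains the topological tools. Sections \ref{gaps} and \ref{abun} introduce gaps and abundance. The main results are stated in Section \ref{res} and proved in Section \ref{proofs}. In Section \ref{appl} they are applied to higher-order normality.

\subsection{Basic notions and notation}

\subsubsection{Simplices and null sets}
We write $\Delta^k$ for the standard $k$-simplex, with barycentric coordinates $\tau=(\tau_0,\dots,\tau_k)$. A continuous map $\Delta^k\to\R^k$ is {\it essential} if it has no zeros on $\partial\Delta^k$ and its Brouwer degree at $0$ is nonzero. A subset of $\R^n$ is {\it $p$-null} if its $p$-dimensional Hausdorff measure is zero; thus $0$-null means empty. A {\it box} is a product of $n$ compact intervals, possibly reduced to points.

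\subsubsection{Local homology}
We use singular homology \cite{Ha}, with integer coefficients unless a field is specified. A chain {\it misses} a set if all its simplices do. If $A$ is closed in a metrizable space $X$, we set
\[
C_*(X|A):=C_*(X)/C_*(X\setminus A),\qquad H_*(X|A):=H_*(X,X\setminus A).
\]
By excision, $H_*(X|A)$ does not change if $X$ is replaced by an open subset containing $A$. A relatively closed subset $A$ of an open set $O\subset X$ is {\it negligible} if $H_*(U|A\cap U)=0$ for every open $U\subset O$.

\subsubsection{Cones}
The polar of a convex cone $C\subset\R^n$ is $C^\perp:=\{\xi:\ \xi\cdot c\le0\ \ \forall c\in C\}$. We recall the approximating cones of \cite{PR}, in an equivalent form. The cone $C$ is a {\it QDQ approximating cone} to a set $\T$ at $z$ if $C=L\Gamma$, for a convex cone $\Gamma\subset\R^N$ and a linear map $L$, and there are continuous maps $q_\delta:\{u\in\Gamma:|u|\le\delta\}\to\T$ such that
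\[
\sup_u|q_\delta(u)-z-Lu|=o(\delta)\qquad\text{as }\delta\to0^+.
\]

\section{Local homology of coincidence sets}\label{top}

\subsection{A vanishing result}

By a {\it local complex} we mean a chain complex $B(Q)$ for each box $Q\subset\R^n$, with transitive restriction maps, such that:
\begin{itemize}
\item[(a)] if a hyperplane $\{x_i=\text{const}\}$ cuts $Q$ into boxes $Q_1,Q_2$, then the total complex of $B(Q)\to B(Q_1)\oplus B(Q_2)\to B(Q_1\cap Q_2)$ is acyclic;
\item[(b)] if boxes $Q_k$ decrease to a point $x$, then $B(x)=\varinjlim B(Q_k)$.
\end{itemize}
The basic example is $B(Q)=C_*(X|A\cap e^{-1}(Q))$, where $A\subset X$ is closed and $e:A\to\R^n$ is continuous. Here (a) is the Mayer--Vietoris theorem, and (b) holds because simplices are compact. Direct sums of local complexes, and mapping cones of maps between them, are local complexes.

\begin{lma}\label{van}
Let $B$ be a local complex and $j$ an integer. Assume that, for $p=0,\dots,n$, the set $Z_p:=\{x:\ H_{j+p}(B(x))\ne0\}$ is $p$-null. Then $H_j(B(Q))=0$ for every box $Q$.
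\end{lma}

\begin{proof}
For $p\geq1$, the projections of $Z_p$ on the coordinate $p$-planes have Lebesgue measure zero. Hence we can choose $\xi\in\R^n$ so that, for every $p\ge1$, no point $x\in Z_p$ satisfies $x_i\in\xi_i+\mathbb Q$ for $p$ distinct indices $i$.

Suppose that $H_j(B(Q))$ contains a nonzero class. Cut a longest side of $Q$, within its middle third, by a hyperplane $\{x_i=\text{const}\}$ with the constant in $\xi_i+\mathbb Q$. By (a), the sequence
\[
H_{j+1}(B(Q_1\cap Q_2))\to H_j(B(Q))\to H_j(B(Q_1))\oplus H_j(B(Q_2))
\]
is exact. So either the class has a nonzero restriction to some $Q_i$, or it comes from a nonzero class of degree $j+1$ on the common face. Repeat the procedure with the new box and the new class, stopping if the box is a point.

The second case occurs a number $p\le n$ of times, and each time it freezes a new coordinate. After its last occurrence the classes are restrictions of one another, and the boxes decrease to a point $x$. By (b), $x\in Z_p$. This contradicts the choice of $\xi$ if $p\geq1$, and $Z_0=\emptyset$ if $p=0$.
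\end{proof}

\begin{cor}\label{fib}
Let $A\subset X$ be closed and let $e:A\to\R^n$ be continuous and bounded. If $H_*(X|e^{-1}(x))=0$ for all $x$, then $H_*(X|A)=0$.
\end{cor}

\subsection{A splitting result}

In this subsection the coefficients lie in a field $\F$. Let $X^-,X^+$ be metrizable spaces and let $e^\pm:X^\pm\to\R^n$ be continuous and bounded. Set
\[
A:=\{(\mu^-,\mu^+):\ e^-(\mu^-)=e^+(\mu^+)\},\qquad F^\pm_x:=(e^\pm)^{-1}(x),
\]
\[
H^\pm_j(x):=H_j(X^\pm|F_x^\pm),\qquad Z_j^\pm:=\{x:\ H^\pm_j(x)\neq0\}.
\]
Fix an integer $c\ge1$. In $H_c(X^-\times X^+|A)$, let $L^+$ be the span of the classes of relative cycles lying in a slice $\{\mu^-\}\times X^+$. Let $L^-$ be the span of those lying in a slice $X^-\times\{\mu^+\}$.

\begin{thm}[Splitting]\label{split}
Assume that:
\begin{itemize}
\item[$(i)$] $Z_j^\pm$ is $(j+1)$-null for every $j$;
\item[$(ii)$] $Z_i^-\cap Z_j^+=\emptyset$ whenever $i<c$ and $j<c$;
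\item[$(iii)$] $Z_c^-\cap Z_c^+$ is $c$-null.
\end{itemize}
Then $H_c(X^-\times X^+|A)=L^-\oplus L^+$.
\end{thm}

\begin{proof}
The argument is a chain-level form of truncation and of the K\"unneth formula for sheaves.

{\it Step 1. Truncation.} We define {\it generators} of degree $j=c,c+1,\dots$ by induction. A generator of degree $j$ is any triple $g=(W_g,a_g,dg)$ in which:
\begin{itemize}
\item $W_g\subset\R^n$ is open and $a_g$ is a $j$-chain of $X^+$;
\item $dg$ is a finite linear combination of generators $g'$ of degree $j-1$ with $W_{g'}\supset W_g$ (so $dg=0$ if $j=c$);
\item $d(dg)=0$, and $\partial a_g-a_{dg}$ misses $(e^+)^{-1}(W_g)$.
\end{itemize}
Here $d$ and $a$ are extended linearly. The generators with $x\in W_g$ form a basis of a complex $D(x)$, and $g\mapsto a_g$ is a chain map $D(x)\to C_*(X^+|F^+_x)$.

This map identifies $H_*(D(x))$ with $H^+_{\ge c}(x)$. Indeed, if $a$ is a relative cycle of degree at least $c$, then $(W,a,0)$ is a generator for a small neighbourhood $W$ of $x$. This gives surjectivity. If $u\in D(x)$ is a cycle and $\partial a-a_u$ misses $F_x^+$ for some chain $a$, then $(W,a,u)$ is a generator for small $W$, and its boundary is $u$. This gives injectivity.

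{\it Step 2. Three local complexes.} Set $X_g:=(e^-)^{-1}(W_g)$ and
\[
B^+(Q):=\bigoplus_g C_*\big(X_g\,|\,X_g\cap(e^-)^{-1}(Q)\big)\otimes g,
\]
with differential $\sigma\otimes g\mapsto\partial\sigma\otimes g+(-1)^{\dim\sigma}\sigma\otimes dg$. This makes sense because $X_g\subset X_{g'}$ whenever $g'$ occurs in $dg$. Filtering by the degree of $g$, we see that $B^+$ is a local complex.

Let $A_Q$ be the part of $A$ where the common value of $e^\pm$ lies in $Q$, and set $C(Q):=C_*(X^-\times X^+|A_Q)$. The cross product defines
\[
\Phi^+:B^+(Q)\to C(Q),\qquad \sigma\otimes g\mapsto\sigma\times a_g .
\]
It is a chain map, because $\sigma\times(\partial a_g-a_{dg})$ misses $A$ when $\sigma$ lies in $X_g$. Exchanging the two factors, we obtain $\Phi^-:B^-(Q)\to C(Q)$. Let $M$ be the mapping cone of $\Phi^-+\Phi^+:B^-\oplus B^+\to C$.

{\it Step 3. The homology of $M$ at a point.} By excision and the same filtration, $B^+(x)$ is quasi-isomorphic to $C_*(X^-|F_x^-)\otimes D(x)$. Moreover $A_x=F_x^-\times F_x^+$. By the K\"unneth formula, $\Phi^-+\Phi^+$ therefore induces at $x$ the sum of the inclusions
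\[
\big(H^-_{\ge c}(x)\otimes H_*^+(x)\big)\oplus\big(H_*^-(x)\otimes H^+_{\ge c}(x)\big)\longrightarrow H_*^-(x)\otimes H_*^+(x).
\]
This map is onto by $(ii)$, and its kernel is isomorphic to $H^-_{\ge c}(x)\otimes H^+_{\ge c}(x)$.

Let $j\in\{c,c+1\}$ and suppose that $H_{j+p}(M(x))\neq0$. Then $x\in Z_i^-\cap Z_k^+$ for some $i,k\ge c$ with $i+k=j+p-1\le c+p$. In particular $i,k\le p$. Either one of $i,k$ is less than $p$, or $i=k=p=c$. By $(i)$ and $(iii)$, such points $x$ form a $p$-null set.

{\it Step 4. Conclusion.} Let $Q$ contain the images of $e^\pm$. By Lemma \ref{van}, $H_c(M(Q))=H_{c+1}(M(Q))=0$. Hence $\Phi^-+\Phi^+$ induces an isomorphism
\[
H_c(B^-(Q))\oplus H_c(B^+(Q))\to H_c(X^-\times X^+|A).
\]
The degree $c$ part of $B^+(Q)$ consists of cycles. It is spanned by the elements $\mu^-\otimes g$, where $g$ has degree $c$ and $\mu^-$ is a point of $X_g$. Their images $\{\mu^-\}\times a_g$ are exactly the relative $c$-cycles lying in a slice $\{\mu^-\}\times X^+$. So the image of the second summand is $L^+$, and likewise that of the first is $L^-$.
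\end{proof}

\section{Gaps and regular pieces}\label{gaps}

\subsection{Original, extended and relaxed controls}

From now on we assume the following.

\medskip
{\bf Hypothesis (H).} {\it The set $\FW$ is a compact metric space. The map $f:[0,S]\times\R^n\times\FW\to\R^n$ is measurable in $s$ and differentiable in $y$. The maps $f$ and $D_yf$ are continuous in $(y,\mathfrak w)$, and $|f|+|D_yf|\le\kappa(s)$ for some $\kappa\in L^1([0,S])$.}
\medskip

The {\it extended family} $\W$ consists of all measurable maps $[0,S]\to\FW$. The {\it original family} $\V$ is any subset of $\W$. An {\it augmentation} of $(E)$ is a system obtained by adding finitely many (possibly no) equations
\[
\frac{d\zeta}{ds}=\ell(s,y,w),\qquad\zeta(0)=0,
\]
where $\ell$ has the regularity required of $f$. An augmentation satisfies (H), so the definitions below apply to it, with its full state in place of $y$.

As an auxiliary tool we use the set $\Rel$ of {\it relaxed controls}, that is, of measurable maps $\mu$ from $[0,S]$ to the probability measures on $\FW$. We regard $\W$ as a subset of $\Rel$, and we write $f(s,y,\mu)$ for the mean of $f(s,y,\cdot)$ with respect to $\mu(s)$. The topology of $\Rel$ is the weak one. A basis for it, closed under finite intersections, is given by the sets
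\begin{equation}\label{basis}
\Big\{\mu:\ \int_0^S\varphi(s,\mu)\,ds\in\Omega\Big\},\qquad\varphi\in L^1([0,S];C(\FW;\R^m)),\quad \Omega\subset\R^m\text{ open}.
\end{equation}
We denote the trajectory of $\mu$ by $y[\mu]$, and the {\it end-point map} by $e(\mu):=y[\mu](S)$. We shall use the following standard facts \cite{W2,Ga}.
\begin{itemize}
\item[(R1)] $\Rel$ is compact and convex, and its topology is induced by a norm. The map $\mu\mapsto y[\mu]$ is continuous into $C([0,S];\R^n)$.
\item[(R2)] Every continuous map from a simplex into $\Rel$ is a uniform limit of continuous maps with values in $\W$.
\item[(R3)] The derivative of $\varepsilon\mapsto e((1-\varepsilon)\mu+\varepsilon\nu)$ at $0^+$ is
\[
e'(\mu;\nu)=\int_0^SM_\mu(S,s)\big(f(s,y[\mu],\nu)-f(s,y[\mu],\mu)\big)\,ds,
\]
where $M_\mu$ is the fundamental matrix of the variational equation. It is affine in $\nu$ and jointly continuous in $(\mu,\nu)$. In particular, $e\circ\sigma$ is of class $C^1$ for every affine $\sigma:\Delta^k\to\Rel$.
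\end{itemize}
These facts hold on any interval $[a,b]\subset[0,S]$, from any state, and in both directions of time. With obvious notation, $\Rel_{[a,b]}=\Rel_{[a,t]}\times\Rel_{[t,b]}$.

\subsection{Infimum gaps}

Let $\T\subset\R^n$ be a closed {\it target}. A control $\mu$ is {\it feasible} if $e(\mu)\in\T$. In this subsection $\hat w\in\W$ is feasible and $\hat y:=y[\hat w]$.

\begin{definition}
There is an {\it infimum gap} at $\hat w$ if, for some $r>0$, no feasible $v\in\V$ satisfies $\|y[v]-\hat y\|_\infty<r$.
\end{definition}

This is the cost-free formulation of \cite{PR}. For any continuous cost $h$, it holds if and only if $h(\hat y(S))$ is strictly less than the infimum of $h(e(v))$ over the feasible $v\in\V$ whose trajectories lie in some neighbourhood of $\hat y$.

\begin{definition}
Let $C$ be a QDQ approximating cone to $\T$ at $\hat y(S)$. We call $\hat w$ {\it abnormal} with respect to $C$ if there is a nonzero absolutely continuous path $\lambda$ such that $\lambda(S)\in-C^\perp$ and, almost everywhere,
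\[
\frac{d\lambda}{ds}=-\lambda\cdot D_yf(s,\hat y,\hat w),\qquad \lambda\cdot f(s,\hat y,\hat w)=\max_{\mathfrak w\in\FW}\lambda\cdot f(s,\hat y,\mathfrak w).
\]
Otherwise we call $\hat w$ {\it normal}. Criterion {\bf (N)} {\it holds} for the system and the target $\T$ if there is no infimum gap at any feasible $\hat w$ which is normal with respect to some such $C$.
\end{definition}

Adjoint paths have the form $\lambda(s)=\xi\cdot M_{\hat w}(S,s)$. By (R3), the maximum condition is equivalent to $\xi\cdot e'(\hat w;\nu)\le0$ for all $\nu\in\Rel$. Hence
\begin{equation}\label{normal}
\hat w\text{ is normal}\iff K_1-C=\R^n,\qquad K_1:=\{\theta\, e'(\hat w;\nu):\ \theta\ge0,\ \nu\in\Rel\}.
\end{equation}

\begin{definition}
We call $\hat w$ {\it topologically normal} if, for every $r>0$, there are continuous maps $\mu:\Delta^n\to\Rel$ and $q:\Delta^n\to\T$ such that $\|y[\mu(\tau)]-\hat y\|_\infty<r$ for all $\tau$ and $e\circ\mu-q$ is essential.
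\end{definition}

Call a convex cone $K\subset\R^n$ a {\it cone of variations} at $\hat w$ if, for all $p_0,\dots,p_n\in K$, there are continuous maps $\mu_\varepsilon:\Delta^n\to\Rel$ such that, uniformly in $\tau$ as $\varepsilon\to0^+$,
\[
\|y[\mu_\varepsilon(\tau)]-\hat y\|_\infty\to0,\qquad e(\mu_\varepsilon(\tau))=\hat y(S)+\varepsilon\sum_i\tau_ip_i+o(\varepsilon).
\]
No rate is required in the first limit, so the variations may be of any order.

\begin{lma}\label{tn}
If $K$ is a cone of variations, $C$ is a QDQ approximating cone to $\T$ at $\hat y(S)$, and $K-C=\R^n$, then $\hat w$ is topologically normal. In particular, normality implies topological normality.
\end{lma}

\begin{proof}
Write $C=L\Gamma$. Choose $p_i\in K$ and $u_i\in\Gamma$ so that the points $p_i-Lu_i$, $i=0,\dots,n$, are the vertices of a simplex with $0$ in its interior. Set $q(\tau):=q_\delta(\varepsilon\sum_i\tau_iu_i)$, where $\delta=\varepsilon(1+\max_i|u_i|)$. As $\varepsilon\to0^+$, the map $(e\circ\mu_\varepsilon-q)/\varepsilon$ tends uniformly to the essential map $\tau\mapsto\sum_i\tau_i(p_i-Lu_i)$. This proves the first assertion.

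The cone $K_1$ in \eqref{normal} is a cone of variations: for $p_i=\theta_ie'(\hat w;\nu_i)$ take $\mu_\varepsilon(\tau)=\hat w+\varepsilon\sum_i\tau_i\theta_i(\nu_i-\hat w)$. This proves the second.
\end{proof}

\subsection{Regular pieces}

A {\it constraint map} is a map $G:\Rel\to\R^k$, $k\ge0$, of the form
\[
G(\nu)=g+\int_0^S\ell(s,y[\nu],\nu)\,ds,
\]
where $g\in\R^k$ and $\ell$ is as in an augmentation of $(E)$. Its derivative $G'(\mu;\nu)$ has the properties listed in (R3). A {\it multipoint map} is a map $\nu\mapsto g+\sum_i\pi_iy[\nu](s_i)$, where the sum is finite and the $\pi_i$ are linear. The multipoint maps of $(E)$, and those of its augmentations, are constraint maps of $(E)$.

\begin{definition}
A zero $\mu$ of $G$ is {\it regular} if $0$ is interior to the convex set $G'(\mu;\Rel)$. A {\it regular piece} is a nonempty set $O\cap G^{-1}(0)$, with $O\subset\Rel$ open, all of whose points are regular zeros of the constraint map $G$.
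\end{definition}

By (R3), the zeros near a regular zero are regular. At a regular zero $\mu$ we can choose an affine map $\sigma:\Delta^k\to\Rel$ such that $\Lambda(\tau):=G'(\mu;\sigma(\tau))$ maps $\Delta^k$ onto a simplex with $0$ in its interior. We call such a $\sigma$ {\it transversal} at $\mu$. For any affine $\sigma$ we write
\[
\sigma_{\nu,\varepsilon}(\tau):=(1-\varepsilon)\nu+\varepsilon\sigma(\tau).
\]

\begin{lma}\label{reg}
\begin{itemize}
\item[$(i)$] Let $\sigma$ be transversal at a regular zero $\mu$ of $G$. There are $m,\varepsilon_0>0$ and a neighbourhood $O_1$ of $\mu$ such that $G\circ\sigma_{\nu,\varepsilon}$ is essential whenever $\nu\in O_1$, $0<\varepsilon\le\varepsilon_0$ and $|G(\nu)|<m\varepsilon$.
\item[$(ii)$] If a closed set $\Sigma\subset\Rel$ contains no regular piece, then $\W\setminus\Sigma$ meets every regular piece. In particular, so does $\W$.
\end{itemize}
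\end{lma}

\begin{proof}
$(i)$ Choose $m>0$ with $|\Lambda|\ge2m$ on $\partial\Delta^k$. We have
\[
\frac{d}{d\varepsilon}G(\sigma_{\nu,\varepsilon}(\tau))=\frac1{1-\varepsilon}\,G'(\sigma_{\nu,\varepsilon}(\tau);\sigma(\tau)).
\]
For $\nu$ near $\mu$ and $\varepsilon$ small, this is within $m$ of $\Lambda(\tau)$, uniformly in $\tau$. Hence $|G\circ\sigma_{\nu,\varepsilon}-\varepsilon\Lambda|<2m\varepsilon$, so $G\circ\sigma_{\nu,\varepsilon}$ has the same degree as $\Lambda$.

$(ii)$ Let $O\cap G^{-1}(0)$ be a regular piece. It contains a point $\mu\notin\Sigma$. For small $\varepsilon$, the simplex $\sigma_{\mu,\varepsilon}$ lies in $O\setminus\Sigma$ and $G\circ\sigma_{\mu,\varepsilon}$ is essential. Both properties persist for an approximation with values in $\W$ given by (R2). That approximation then contains a zero of $G$.
\end{proof}

\section{Homological abundance}\label{abun}

Following \cite{K,PR}, we say that $\V$ is {\it abundant} for a system if, for all $w_0,\dots,w_N\in\W$ and $\delta>0$, there is a map $\theta:\Delta^N\to\V$ such that $\tau\mapsto y[\theta(\tau)]$ is continuous and\footnote{In \cite{PR} the estimate is displayed at the final time only. We use the uniform version, since gaps are defined by means of uniform neighbourhoods.}
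\[
\Big\|y[\theta(\tau)]-y\Big[\sum_i\tau_iw_i\Big]\Big\|_\infty<\delta\qquad\forall\tau\in\Delta^N .
\]
The convex combination is taken in $\Rel$.

For a continuous map $\mu:\Delta^N\to\Rel$ and $\delta>0$, we collect the nearby original end-points in the set
\[
\mathcal G(\mu,\delta):=\big\{(\tau,e(v))\in\Delta^N\times\R^n:\ v\in\V,\ \|y[v]-y[\mu(\tau)]\|_\infty<\delta\big\}.
\]
If $Y$ is a subset of a product $\Delta^N\times X$, we denote by $Y_\partial$ its part over $\partial\Delta^N$.

\begin{definition}\label{hab}
The family $\V$ is {\it homologically abundant} for a system if, for all $N\geq0$, $\mu$ and $\delta$, and for every open set $\mathcal N\subset\Delta^N\times\R^n$ containing $\mathcal G(\mu,\delta)$, the projection
\[
H_N(\mathcal N,\mathcal N_\partial)\to H_N(\Delta^N,\partial\Delta^N)\cong\mathbb Z
\]
is onto.
\end{definition}

For $N=0$ this is density of the original trajectories. For $N=1$ it says that every neighbourhood of $\mathcal G(\mu,\delta)$ contains a path from $\{\tau_0=1\}$ to $\{\tau_1=1\}$.

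\begin{prop}
Abundance implies homological abundance.
\end{prop}

\begin{proof}
Using a partition of unity $\chi=(\chi_i)$ and the density of $\W$ in $\Rel$, approximate $\mu$ uniformly by a finite sum $\sum_i\chi_i(\tau)w_i$ with $w_i\in\W$. Let $\theta$ be given by abundance for the $w_i$ and $\delta/2$. If the approximation is close enough, $\mathcal G(\mu,\delta)$ contains the graph of the continuous map $e\circ\theta\circ\chi$. The class of this graph projects to the generator.
\end{proof}

\section{The main results}\label{res}

\begin{thm}[{\sc An alternative for feasible sets}]\label{alt}
Assume {\rm(H)}. Let $e$ be the end-point map of an augmentation of $(E)$, let $\T$ be a closed target for it, and let $O\subset\Rel$ be open. Then exactly one of the following holds for $A:=O\cap e^{-1}(\T)$:
\begin{itemize}
\item[$(a)$] $A$ is negligible;
\item[$(b)$] $A$ contains a regular piece.
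\end{itemize}
\end{thm}

\begin{thm}[{\sc When normality implies no gap}]\label{main}
Assume {\rm(H)} and let $\V\subset\W$. The following conditions are equivalent.
\begin{itemize}
\item[$(i)$] Criterion {\bf (N)} holds for every augmentation of $(E)$ and every closed target.
\item[$(ii)$] For every augmentation of $(E)$ and every affine target, there is no infimum gap at the feasible controls which are normal with respect to the tangent space of the target.
\item[$(iii)$] $\V$ meets every regular piece.
\item[$(iv)$] $\V$ is homologically abundant for every augmentation of $(E)$.
\item[$(v)$] For every augmentation of $(E)$ and every closed target, there is no infimum gap at the topologically normal controls.
\end{itemize}
\end{thm}

\begin{remark}
The implications $(iv)\Rightarrow(v)\Rightarrow(i)$ are proved one system at a time. Hence homological abundance for $(E)$ alone gives {\bf (N)} for $(E)$ and every closed target. Under (H), this extends the criterion of \cite{PR}. The necessity part uses the augmentations. We do not claim that {\bf (N)} for $(E)$ alone implies homological abundance.
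\end{remark}

\section{Proofs of the main results}\label{proofs}

\subsection{Two-point problems}

For $0\le a<b\le S$ and $x,z\in\R^n$, let $A(a,x;b,z)\subset\Rel_{[a,b]}$ be the closed set of controls that steer $x$ at time $a$ to $z$ at time $b$. A {\it multipoint piece} in it is a regular piece defined by a multipoint map of the trajectories issuing from $(a,x)$.

\begin{prop}\label{two}
Let $\F$ be a field. If $A=A(a,x_a;b,x_b)$ contains no multipoint piece, then $H_c(\Rel_{[a,b]}|A;\F)=0$ for every $c\ge0$.
\end{prop}

\begin{proof}
We argue by induction on $c$, for all intervals and end-points at once. Since $\Rel_{[a,b]}$ is convex, $H_0(\Rel_{[a,b]}|A)\ne0$ means that $A=\Rel_{[a,b]}$. This set is a multipoint piece with $k=0$.

Let $c\ge1$, assume the statement in lower degrees, and suppose that $A$ contains no multipoint piece. For $t\in\,]a,b[$, set $X^-:=\Rel_{[a,t]}$ and $X^+:=\Rel_{[t,b]}$. Let $e^-$ give the state at time $t$ of the forward trajectory from $(a,x_a)$. Let $e^+$ give that of the backward trajectory from $(b,x_b)$. By uniqueness of trajectories, $A$ is the coincidence set of $e^-$ and $e^+$, and
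\[
F_x^-=A(a,x_a;t,x),\qquad F_x^+=A(t,x;b,x_b).
\]
In Steps 1--3 we verify the hypotheses of Theorem \ref{split}.

\smallskip
{\it Step 1. For no $x$ do both $F_x^-$ and $F_x^+$ contain a multipoint piece.}

Suppose that $O^\pm\cap(G^\pm)^{-1}(0)\subset F^\pm_x$ are such pieces. Evaluate both $G^-$ and $G^+$ along the trajectories issuing from $(a,x_a)$. This defines a multipoint map $G=(G^-,G^+)$ on $\Rel_{[a,b]}$. On the first piece the state at time $t$ is $x$. Hence the zero set of $G$ in $O^-\times O^+$ is the product of the two pieces, and it is contained in $A$.

Let $\mu$ be one of these zeros, and suppose that $(\xi^-,\xi^+)\cdot G'(\mu;\nu)\le0$ for all $\nu$. Taking $\nu=\mu$ on $[a,t]$, we get $\xi^+=0$ from the regularity of the second piece. Then $\xi^-=0$ by the regularity of the first. So $\mu$ is regular and $A$ contains a multipoint piece, contrary to our assumption.

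Together with the inductive hypothesis, Step 1 gives condition $(ii)$ of Theorem \ref{split}.

\smallskip
{\it Step 2. The sets $Z_j^\pm$ are $(j+1)$-null.}

Let $\mathcal S_j^\pm$ be the countable family of affine $j$-simplices whose vertices lie in a fixed countable dense subset of $X^\pm$. Every class in $H_j(X^\pm|F_x^\pm)$ is represented by a combination of members of $\mathcal S_j^\pm$. To see this, subdivide a representative finely, replace each simplex by the affine one with the same vertices, and move the vertices slightly. The linear homotopies involved keep the boundary in the open set $X^\pm\setminus F_x^\pm$.

If the class is nonzero, one of these simplices meets $F_x^\pm$. Therefore
\[
Z_j^\pm\subset\bigcup_{\sigma\in\mathcal S_j^\pm}e^\pm(\sigma(\Delta^j)).
\]
By (R3), this is a countable union of Lipschitz images of $\Delta^j$. This gives condition $(i)$.

\smallskip
{\it Step 3. For all $x\in Z_c^\pm$ outside a $c$-null set, $F_x^\pm$ contains a multipoint piece.}

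For each $\sigma\in\mathcal S_c^\pm$, discard the image under $e^\pm\circ\sigma$ of $\partial\Delta^c$ and of the points where $e^\pm\circ\sigma$ has rank less than $c$. By the area formula, we have discarded a $c$-null set. Let $x\in Z_c^\pm$ lie outside it, and write $F:=F_x^\pm$.

Each $\sigma\in\mathcal S_c^\pm$ is now a cycle of $C_*(X^\pm|F)$, and by Step 2 one of them has a nonzero class. For this $\sigma$, the set $\sigma^{-1}(F)$ consists of finitely many interior points of $\Delta^c$. For small $\varepsilon$, the class of $\sigma$ is the sum of the classes of the homothetic copies $\sigma_{\mu,\varepsilon}$ centred at these points. Hence there is $\mu=\sigma(\bar\tau)\in F$ such that
\begin{equation}\label{nonzero}
[\sigma_{\mu,\varepsilon}]\neq0\ \text{ in }H_c(X^\pm|F)\quad\text{for all small }\varepsilon>0 .
\end{equation}

Write $F=\tilde e^{-1}(z)$, where $\tilde e$ is the {\it forward} end-point map of the two-point problem that defines $F$. For $F_x^-$ we have $\tilde e=e^-$. For $F_x^+$ we have $\tilde e'(\mu;\cdot)=-M_\mu(b,t)\,(e^+)'(\mu;\cdot)$. In both cases the affine map $\tau\mapsto\tilde e'(\mu;\sigma(\tau))$ is injective and vanishes at the interior point $\bar\tau$. So there is a linear map $\pi:\R^n\to\R^c$ such that $\mu$ is a regular zero of $G:=\pi(\tilde e-z)$ and $\sigma$ is transversal at $\mu$.

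Take $m,\varepsilon_0,O_1$ from Lemma \ref{reg}$(i)$. We may assume that $O_1$ is open and convex, that $|G|<m\varepsilon_0$ on $O_1$, and that all zeros of $G$ in $O_1$ are regular. Since $F\subset G^{-1}(0)$, the simplex $\sigma_{\nu,\varepsilon}$ is a relative cycle whenever $\nu\in O_1$ and $|G(\nu)|<m\varepsilon\le m\varepsilon_0$.

Let $\nu\in O_1\cap G^{-1}(0)$ and $0<\varepsilon\le\varepsilon_0$. The linear deformations
\[
\sigma_{\mu,\varepsilon}\ \leadsto\ \sigma_{\mu,\varepsilon_0}\ \leadsto\ \sigma_{\nu,\varepsilon_0}\ \leadsto\ \sigma_{\nu,\varepsilon}
\]
pass through relative cycles only. By \eqref{nonzero}, $\sigma_{\nu,\varepsilon}$ has a nonzero class for small $\varepsilon$, so it meets $F$. Letting $\varepsilon\to0$, we get $\nu\in F$. Thus $F$ contains the multipoint piece $O_1\cap G^{-1}(0)$.

Steps 1 and 3 give condition $(iii)$.

\smallskip
{\it Step 4. Moving the cutting time.}

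Set $H:=H_c(\Rel_{[a,b]}|A)$. By Theorem \ref{split},
\[
H=L_t^-\oplus L_t^+\qquad\forall t\in\,]a,b[ .
\]
Here $L_t^+$ is spanned by the relative cycles whose controls all coincide on $[a,t]$, and $L_t^-$ by those whose controls all coincide on $[t,b]$. With the same definitions the splitting also holds at the ends of the interval: since $c\ge1$, we have $L_a^+=H$, $L_a^-=0$, $L_b^+=0$ and $L_b^-=H$.

We claim that an element of $L_t^+$ belongs to $L^+_{t'}$ for all $t'$ near $t$. This is obvious for $t'<t$. For $t'>t$, replace every control on $[t,t']$ by one fixed control. As $t'\to t$, this operation and its linear homotopy to the identity tend to the identity uniformly on $\Rel_{[a,b]}$. The boundary of a relative cycle has compact support disjoint from $A$. So for $t'$ near $t$ the operation does not change the class of a given cycle, and the claim follows. The same argument applies to $L_t^-$.

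Now let $\alpha\in H$, and write $\alpha=\alpha_t^-+\alpha_t^+$ with $\alpha_t^\pm\in L_t^\pm$. By the claim and the uniqueness of the decomposition, $t\mapsto\alpha_t^+$ is locally constant on $[a,b]$. Hence $\alpha=\alpha_a^+=\alpha_b^+=0$.
\end{proof}

A complex of free abelian groups which is acyclic over $\mathbb Q$ and over every $\mathbb Z/p$ is acyclic. So Proposition \ref{two} holds with integer coefficients as well.

\subsection{Proof of Theorem \ref{alt}}

Suppose that $A$ contains no regular piece. First let $U\subset O$ be a set of the form \eqref{basis}. Augment the system further by $d\zeta/ds=\varphi(s,w)$, and let $\tilde e$ be the new end-point map. Then
\[
A\cap U=\tilde e^{-1}(\T\times\Omega).
\]
Thus each nonempty fibre $F$ of $\tilde e|_{A\cap U}$ is a whole two-point set of the new system. It contains no multipoint piece, since this would be a regular piece in $A$. By excision and Proposition \ref{two}, $H_*(U|F)=H_*(\Rel|F)=0$. Corollary \ref{fib} gives $H_*(U|A\cap U)=0$.

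The sets \eqref{basis} are closed under finite intersections. By Mayer--Vietoris, the vanishing extends to finite unions of such subsets of $O$. By compactness of chains, it extends to all open $U\subset O$. So $A$ is negligible.

It remains to show that $(a)$ and $(b)$ exclude each other. Suppose that $A$ is negligible and contains a regular piece $P=U\cap G^{-1}(0)$. We may take $U\subset O$. The pairs $(U,U\setminus A)$ and $(U\setminus P,U\setminus A)$ have zero homology. The exact sequence of the triple gives $H_*(U|P)=0$. But for $\mu\in P$ and small $\varepsilon$, Lemma \ref{reg}$(i)$ shows that $G$ maps the class of $\sigma_{\mu,\varepsilon}$ to a nonzero element of $H_k(\R^k|\{0\})$. This is a contradiction. \qed

\subsection{Proof of Theorem \ref{main}}

The implication $(i)\Rightarrow(ii)$ is trivial, and $(v)\Rightarrow(i)$ follows from Lemma \ref{tn}.

\medskip
$(ii)\Rightarrow(iii)$. Let $O\cap G^{-1}(0)$ be a regular piece, where $G=g+\int\ell$. By Lemma \ref{reg}$(ii)$ it contains some $\hat w\in\W$. Choose $\varphi$ as in \eqref{basis} and $r>0$ such that
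\[
\Big|\int_0^S\big(\varphi(s,\nu)-\varphi(s,\hat w)\big)\,ds\Big|<r\ \Longrightarrow\ \nu\in O.
\]
Augment $(E)$ by $d\zeta/ds=\ell$ and $d\zeta'/ds=\varphi$, and take the affine target $\{\zeta=-g\}$. Since $\hat w$ is a regular zero of $G$, it is normal by \eqref{normal}. By $(ii)$, there is a feasible $v\in\V$ whose augmented trajectory is within $r$ of that of $\hat w$. Then $v\in O\cap G^{-1}(0)$.

\medskip
$(iii)\Rightarrow(iv)$. Fix an augmentation, and let $y$ and $e$ refer to it. Let $\mu,\delta,\mathcal N$ be as in Definition \ref{hab}. Set
\[
\mathcal O:=\{(\tau,\nu)\in\Delta^N\times\Rel:\ \|y[\nu]-y[\mu(\tau)]\|_\infty<\delta\},
\]
\[
\mathcal A:=\{(\tau,\nu)\in\mathcal O:\ (\tau,e(\nu))\notin\mathcal N\}.
\]
The set $\mathcal O$ is open, and $\mathcal A$ is closed in it. Denote their sections at $\tau$ by $\mathcal O_\tau$ and $\mathcal A_\tau$.

The section $\mathcal A_\tau$ is the set of controls in $\mathcal O_\tau$ which are feasible for the closed target $\{x:(\tau,x)\notin\mathcal N\}$. It misses $\V$, because $\mathcal N\supset\mathcal G(\mu,\delta)$. By $(iii)$ it contains no regular piece. By Theorem \ref{alt}, $H_*(\mathcal O_\tau|\mathcal A_\tau)=0$. Excision and the K\"unneth formula give
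\[
H_*(\mathcal O\,|\,\{\tau\}\times\mathcal A_\tau)\cong H_*(\Delta^N\times\mathcal O_\tau\,|\,\{\tau\}\times\mathcal A_\tau)=0 .
\]
Applying Corollary \ref{fib} to the projection on $\Delta^N$, we get $H_*(\mathcal O|\mathcal A)=0$. The same argument over $\partial\Delta^N$ gives $H_*(\mathcal O_\partial|\mathcal A_\partial)=0$. By the five lemma, the inclusion induces an isomorphism
\[
H_N\big(\mathcal O\setminus\mathcal A,(\mathcal O\setminus\mathcal A)_\partial\big)\to H_N(\mathcal O,\mathcal O_\partial).
\]
The graph of $\mu$ defines a class on the right which projects to the generator of $H_N(\Delta^N,\partial\Delta^N)$. Lift this class to the left, and push it forward by $(\tau,\nu)\mapsto(\tau,e(\nu))$. The result is a class in $H_N(\mathcal N,\mathcal N_\partial)$ which projects to the generator.

\medskip
$(iv)\Rightarrow(v)$. Fix an augmentation, and let $n$ denote the dimension of its state. Let $\hat w$ be topologically normal, and suppose that no feasible $v\in\V$ satisfies $\|y[v]-\hat y\|_\infty<2r$. Take $\mu$ and $q$ corresponding to $r$. Choose $\delta\in\,]0,r[$ with $|e\circ\mu-q|>\delta$ on $\partial\Delta^n$. Since $q$ takes values in the target, the open set
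\[
\mathcal N:=\{(\tau,x):\ x\neq q(\tau),\ |x-e(\mu(\tau))|<\delta\}
\]
contains $\mathcal G(\mu,\delta)$. Let $\beta\in H_n(\mathcal N,\mathcal N_\partial)$ project to the generator. The two maps
\[
(\tau,x)\mapsto x-q(\tau),\qquad(\tau,x)\mapsto e(\mu(\tau))-q(\tau)
\]
are linearly homotopic as maps of pairs $(\mathcal N,\mathcal N_\partial)\to(\R^n,\R^n\setminus\{0\})$. The first has no zeros, so it sends $\beta$ to $0$. The second sends $\beta$ to the degree of $e\circ\mu-q$, which is not $0$. This contradiction ends the proof. \qed

\section{An application to higher-order normality}\label{appl}

Higher-order no-gap criteria, such as those in \cite{MPR1,MPR2}, are obtained by enlarging the cone $K_1$ with further variations. In our setting, such criteria put no further restriction on the original family.

\begin{cor}
Assume {\rm(H)}, and let $\V$ satisfy condition $(ii)$ of Theorem \ref{main}. Let $\hat w$ be feasible for a closed target, let $C$ be a QDQ approximating cone to the target at $\hat y(S)$, and let $K$ be any cone of variations at $\hat w$. If $K-C=\R^n$, there is no infimum gap at $\hat w$.
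\end{cor}

\begin{proof}
Combine Lemma \ref{tn} with $(ii)\Rightarrow(v)$.
\end{proof}

We can also say exactly how far normality can be weakened at a given process.

\begin{cor}\label{exact}
Assume {\rm(H)}, and let $\hat w\in\W$ be feasible for a closed target. Let $A_r$ be the set of feasible $\mu\in\Rel$ with $\|y[\mu]-\hat y\|_\infty<r$. The following conditions are equivalent:
\begin{itemize}
\item[$(a)$] there is no infimum gap at $\hat w$ for any family $\V$ that satisfies the conditions of Theorem \ref{main};
\item[$(b)$] $A_r$ contains a regular piece for every $r>0$;
\item[$(c)$] $A_r$ is negligible for no $r>0$.
\end{itemize}
They hold whenever $\hat w$ is topologically normal.
\end{cor}

\begin{proof}
Conditions $(b)$ and $(c)$ are equivalent by Theorem \ref{alt}. Condition $(b)$ implies $(a)$ by Theorem \ref{main}$(iii)$.

Suppose that some $A_r$ contains no regular piece, and let $\Sigma\subset A_r$ be the closure of $A_{r/2}$. By Lemma \ref{reg}$(ii)$, the family $\V:=\W\setminus\Sigma$ satisfies Theorem \ref{main}$(iii)$. It has a gap at $\hat w$. So $(a)$ implies $(b)$. The last assertion follows from Theorem \ref{main}$(v)$.
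\end{proof}

Thus, arbitrarily near a process that passes a higher-order test, there are feasible processes which are {\it first-order} normal for another problem, whose feasible set is locally contained in the given one.

The change of problem cannot be avoided. Let $\FW=\{-1,1\}$, and start from the origin of $\R^2$ with
\[
\Big(\frac{dx}{ds},\frac{dz}{ds}\Big)=(w,0)\ \text{ on }[0,1],\qquad\Big(\frac{dx}{ds},\frac{dz}{ds}\Big)=(0,x^3)\ \text{ on }]1,2],
\]
where $x^3$ is truncated for large $|x|$. For the target $\{z=0\}$ every feasible control is abnormal, with $\lambda\equiv(0,1)$. Yet the feasible set is the regular piece $\{x(1)=0\}$, so the conditions of Corollary \ref{exact} hold.

\appendix
\section{Appendix}\label{app}

\subsection{An example in which abundance fails and the criterion holds}

Let $S=1$, $\FW=\{-1,1\}$, $dy/ds=w$ and $\bar y=0$. Then $\Rel$ is the set of measurable functions with values in $[-1,1]$.

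The family $\{w:\ y[w](1)\neq1/2\}$ is a variant of Sussmann's example. It misses the regular piece $\{\nu:\ y[\nu](1)=1/2\}$, so it violates the conditions of Theorem \ref{main}. Consider instead
\[
\Sigma:=\Big\{\mu\in\Rel:\ \max_sy[\mu](s)=\tfrac12\Big\},\qquad\V:=\W\setminus\Sigma .
\]

\begin{prop}
The family $\V$ is not abundant, but it satisfies the conditions of Theorem \ref{main}.
\end{prop}

\begin{proof}
Take $w_0\equiv-1$, $w_1\equiv1$ and $\delta=1/4$. Along a map $\theta$ as in the definition of abundance, $\max_sy[\theta(\tau)](s)$ would pass continuously from a value below $1/4$ to a value above $3/4$. So $\theta$ would meet $\Sigma$. Hence $\V$ is not abundant.

By Lemma \ref{reg}$(ii)$, it remains to show that the closed set $\Sigma$ contains no regular piece. Suppose that $O\cap G^{-1}(0)\subset\Sigma$ is one, with $G$ taking values in $\R^k$. Choose a point $\mu$ of this piece and a simplex $\sigma$ transversal at $\mu$. Fix $\varepsilon<1/2$ so small that $\sigma_{\mu,\varepsilon}$ lies in $O$ and $G\circ\sigma_{\mu,\varepsilon}$ is essential.

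Let $u\in\W$ have finitely many switchings. Let $J\subset[0,1]$ be the $\eta$-neighbourhood of the set formed by $0$, $1$ and the switching times. Define $\nu_\tau:=0$ on $J$ and $\nu_\tau:=\sigma_{u,\varepsilon}(\tau)$ elsewhere. If $u$ is close to $\mu$ and $\eta$ is small, the map $\tau\mapsto\nu_\tau$ is uniformly close to $\sigma_{\mu,\varepsilon}$. It therefore contains a zero $\nu\in O$ of $G$.

Outside $J$, the control $\nu$ has the sign of $u$. So $y[\nu]$ is monotone between consecutive components of $J$, and it equals its maximum $1/2$ on a whole component $I$ of $J$.

Choose a nonzero measurable function $h$, vanishing outside $I$, such that
\[
|h|\le1,\qquad\int_Ih\,ds=0,\qquad G'(\nu;\nu+h)=0 .
\]
This is possible because the two equalities are $k+1$ linear conditions on $h$. Changing the sign of $h$ if necessary, we may assume that $\int_0^{\bar s}h\,ds>0$ for some $\bar s\in I$.

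We have $G(\nu+\theta h)=o(\theta)$ as $\theta\to0^+$. Apply Lemma \ref{reg}$(i)$ at the regular zero $\nu$, to the control $\nu+\theta h$, with the parameter $\theta^2+2|G(\nu+\theta h)|/m=o(\theta)$ in place of $\varepsilon$. We obtain a zero of $G$ in $O$ whose trajectory takes at $\bar s$ the value
\[
\frac12+\theta\int_0^{\bar s}h\,ds+o(\theta)>\frac12 .
\]
This zero is not in $\Sigma$, a contradiction.
\end{proof}

\end{document}
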